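# Avoidable and Unavoidable Unsoundness of Unravelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unraveling replaces the conditional rules of a rewrite system by unconditional ones, independently of the remaining rules, and simulates every rewrite step. The usual unravelings are unsound: they also admit spurious derivations between original terms. This paper asks which of these derivations a better unraveling could avoid.

For finite deterministic systems, the question is reduced to a single family, the sequential unravelings that evaluate all conditions $n$ times. Each member of this family improves strictly on the previous one. There is a system with a confluent and terminating sequential unraveling for which every unraveling is unsound and none is best. Another system has a spurious derivation that all unravelings share. This cannot happen for operationally terminating systems: for each start term, sufficiently many repetitions remove all spurious derivations, without any assumption on linearity or confluence.

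## 1 Introduction

### 1.1 Background and Motivation

Unravelings [6] turn a conditional term rewrite system (CTRS) into an unconditional one (TRS), so that the theory of TRSs can be applied to it. Their main defect is unsoundness. The TRS may rewrite one original term to another although the CTRS cannot. Such a derivation will be called *spurious*.

Research on this defect has concentrated on a few specific unravelings. For these, soundness follows from properties of the CTRS, such as weak left-linearity [3, 4], or from restrictions on derivations, such as innermost rewriting [2]. Nishida, Sakai and Sakabe [9] compared the standard transformations and found that Ohlebusch's sequential unraveling $\mathbb U_{seq}$ [10] is sound whenever one of the others is.

Gmeiner [2] proved that a right-stable deterministic CTRS is confluent if its sequential unraveling is confluent and terminating. He illustrates the theorem with a system for which $\mathbb U_{seq}$ is unsound. Is this unsoundness caused by the system, or by the choice of the unraveling? In his example it is caused by the choice, since it disappears when the condition is evaluated twice. The aim of this paper is to determine how far such improvements can go when all unravelings are allowed.

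### 1.2 Overview and Outline

All CTRSs in this paper are finite and deterministic. Section 2 fixes the notation.

Section 3 defines the unraveling $\mathbb U^n$, which evaluates the conditions of each rule $n$ times. It is sound whenever $\mathbb U_{seq}=\mathbb U^1$ is, and $\mathbb U^2$ is already sound for strictly more systems. Given any unraveling and any CTRS, some $\mathbb U^n$ admits no spurious derivations beyond those of the given unraveling (Theorem 7).

Section 4 uses this to construct three CTRSs, each with one conditional rule, that defeat all unravelings at once. The first has a spurious derivation common to all unravelings (Theorem 9). The second is operationally terminating, but none of its unravelings terminates (Theorem 11). The third satisfies the hypotheses of Gmeiner's theorem, yet every unraveling is unsound for it and is strictly improved on it by some $\mathbb U^n$ (Theorem 14).

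Section 5 proves the positive counterpart. If the CTRS is operationally terminating, then for each start term all spurious derivations vanish for large $n$. Hence the derivations between original terms that all unravelings share are exactly those of the CTRS (Theorem 18). Section 6 discusses related work.

## 2 Preliminaries

Notation follows [1, 10]. All rewrite systems are finite, and left-hand sides are not variables. A *deterministic CTRS* (DCTRS) $\mathcal R$ over a signature $\mathcal F$ consists of rules
$$\alpha:\quad l\to r\Leftarrow s_1\to^* t_1,\dots,s_k\to^* t_k\qquad(k\ge 0)$$
with $\mathit{Var}(s_i)\subseteq X_i$ and $\mathit{Var}(r)\subseteq X$, where
$$X_i=\mathit{Var}(l,t_1,\dots,t_{i-1}),\qquad X=X_{k+1}.$$
The rule is *conditional* if $k\ge1$. A TRS is a DCTRS without conditional rules. The relation $\to_{\mathcal R}$ is the least relation that is closed under contexts and contains $l\sigma\to r\sigma$ whenever $s_i\sigma\to_{\mathcal R}^*t_i\sigma$ for all $i$. Joinability is written $\downarrow$, and $\vec Y$ lists a set $Y$ of variables in a fixed order.

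Let $\mathcal R_u$ be $\mathcal R$ with all conditions deleted. A DCTRS is a *normal 1-CTRS* if every $t_i$ is a ground normal form of $\mathcal R_u$. It is *right-stable* if every $t_i$ is such a normal form or a linear constructor term, and $\mathit{Var}(t_i)\cap X_i=\emptyset$.

Terms over $\mathcal F$, possibly with variables, are *original terms*. On these, let $\succ$ be the transitive closure of the following three kinds of steps:

- rewrite steps of $\mathcal R$;
- steps from a term to a proper subterm;
- *condition steps* from $l\sigma$ to $s_i\sigma$, provided that $s_h\sigma\to^*_{\mathcal R}t_h\sigma$ for all $h<i$.

The system is *quasi-decreasing* if $\succ$ is well-founded. For DCTRSs this is equivalent to operational termination [5].

A *homomorphism* $\varphi$ between terms over extensions of $\mathcal F$ fixes variables and commutes with the symbols of $\mathcal F$. For each additional symbol $U$ it is specified by a term $\varphi(U(z_1,\dots,z_p))$ with variables among $z_1,\dots,z_p$. Thus $\varphi$ fixes original terms, and $\varphi(u\sigma)=\varphi(u)\varphi(\sigma)$, where $x\varphi(\sigma)=\varphi(x\sigma)$. For TRSs $\mathcal S$ and $\mathcal S'$, induction on contexts gives:

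**(H)** If $\varphi(l)\to^*_{\mathcal S'}\varphi(r)$ for all rules $l\to r$ of $\mathcal S$, then $u\to^*_{\mathcal S}v$ implies $\varphi(u)\to^*_{\mathcal S'}\varphi(v)$.

## 3 Unravelings with Repeated Conditions

The following is Marchiori's notion in the form used in [8, 9]. His original, weaker form is treated in Remark 10.

**Definition 1 (unraveling).** An *unraveling* is a map $\mathbb U$ from DCTRSs to TRSs over extended signatures such that, for all DCTRSs $\mathcal R$,

- **(U1)** ${\to_{\mathcal R}}\subseteq{\to^*_{\mathbb U(\mathcal R)}}$, and
- **(U2)** $\mathbb U(\mathcal R\cup\mathcal T)=\mathbb U(\mathcal R)\cup\mathcal T$ for every TRS $\mathcal T$.

It is *sound for* $\mathcal R$ if $u\to^*_{\mathbb U(\mathcal R)}v$ implies $u\to^*_{\mathcal R}v$ for all original terms $u,v$.

Repeating the conditions of a rule does not change $\to_{\mathcal R}$. It does change the result of the sequential unraveling.

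**Definition 2 ($n$-fold sequential unraveling).** Let $J$ be a finite nonempty interval of integers, whose elements are called *rounds*. For a conditional rule $\alpha$, take new symbols $U_{j,i}=U^\alpha_{j,i}$ for $j\in J$ and $1\le i\le k$. Put $X^J_{j,i}=X_i$ if $j=\min J$, and $X^J_{j,i}=X$ otherwise. The TRS $\mathbb U^J(\mathcal R)$ consists of the unconditional rules of $\mathcal R$ and, for each conditional rule, the rules
$$
\begin{aligned}
l&\to U_{j,1}(s_1,\vec X^J_{j,1})&&(j=\min J),\\
U_{j,i}(t_i,\vec X^J_{j,i})&\to U_{j,i+1}(s_{i+1},\vec X^J_{j,i+1})&&(i<k),\\
U_{j,k}(t_k,\vec X^J_{j,k})&\to U_{j+1,1}(s_1,\vec X)&&(j<\max J),\\
U_{j,k}(t_k,\vec X^J_{j,k})&\to r&&(j=\max J).
\end{aligned}
$$
The first is the *introduction rule* and the last is the *elimination rule*. We write $\mathbb U^n$ for $\mathbb U^{\{1,\dots,n\}}$, and $\to_J$ and $\to_n$ for the rewrite relations. If $k=1$, we write $U_j$ for $U_{j,1}$.

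Thus $\mathbb U^1=\mathbb U_{seq}$, and $\mathbb U^n$ is $\mathbb U_{seq}$ applied after writing each list of conditions $n$ times. Since $\mathbb U_{seq}$ satisfies (U1) [2, Lemma 6], so does $\mathbb U^n$. Property (U2) holds by construction.

The main tool of this paper discards all rounds outside a subinterval. Earlier rounds are translated back to the left-hand side of the rule, and later rounds forward to the right-hand side.

**Definition 3 (window).** A *window* of $J$ is a nonempty subinterval $K\subseteq J$. The homomorphism $\pi_K$ from terms of $\mathbb U^J(\mathcal R)$ to terms of $\mathbb U^K(\mathcal R)$ is given by
$$
\pi_K\big(U_{j,i}(z,\vec X^J_{j,i})\big)=
\begin{cases}
l&\text{if }j<\min K,\\
U_{j,i}(z,\vec X^K_{j,i})&\text{if }j\in K,\\
r&\text{if }j>\max K.
\end{cases}
$$

This is well defined: all rounds store $\mathit{Var}(l)$, we have $X^K_{j,i}\subseteq X^J_{j,i}$, and a round $j>\max K$ stores all of $X$.

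**Lemma 4 (properties of windows).** *Let $L\subseteq K\subseteq J$ be nonempty intervals.*

1. *If $u\to_J^*v$, then $\pi_K(u)\to_K^*\pi_K(v)$.*
2. *$\pi_L(\pi_K(u))=\pi_L(u)$. In particular, if $\pi_K(u)$ is original, then $\pi_L(u)=\pi_K(u)$.*
3. *If $u,v$ are original and $1\le m\le n$, then $u\to_n^*v$ implies $u\to_m^*v$.*

*Proof.* The map $\pi_K$ sends each rule of $\mathbb U^J(\mathcal R)$ to a rule of $\mathbb U^K(\mathcal R)$, to a pair $(l,l)$, or to a pair $(r,r)$. So (H) gives the first claim. The two homomorphisms in the second claim agree on every symbol. The third claim is a special case of the first. ∎

Every soundness criterion for $\mathbb U_{seq}$ therefore holds for all $\mathbb U^n$. The next example shows that repetition gains something.

**Example 5 (two rounds are better than one).** The system of [2, Example 5], which originates in [4], is
$$
\begin{gathered}
a\to c,\quad a\to d,\quad b\to c,\quad b\to d,\quad c\to e,\quad d\to e,\quad k\to e,\quad l\to e,\\
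s(c)\to t(k),\quad s(c)\to t(l),\quad s(e)\to t(e),\quad g(x,x)\to h(x,x),\\
f(x)\to\langle x,y\rangle\Leftarrow s(x)\to^*t(y).
\end{gathered}
$$
Its sequential unraveling has the spurious derivation $g(f(a),f(b))\to_1^*h(\langle d,k\rangle,\langle d,l\rangle)$. With two rounds, the conditional rule becomes
$$f(x)\to U_1(s(x),x),\qquad U_1(t(y),x)\to U_2(s(x),x,y),\qquad U_2(t(y),x,y)\to\langle x,y\rangle .$$
We show that $\mathbb U^2$ is sound for this system.

Let $\Gamma=\{a,b,c,d,e,k,l\}$ and $W=\{s(q)\mid q\in\Gamma\}\cup\{t(k),t(l),t(e)\}$. Both sets are closed under rewriting. No term outside $\Gamma$ rewrites into $\Gamma$, and every term in $W$ reduces to $t(e)$. By induction on derivations, every reduct of an original term has the following properties:

- In each subterm $U_1(p,q)$, either $p\in W$ and $q\in\Gamma$, or $p=s(p')$ with $p'\notin\Gamma$.
- In each subterm $U_2(p,q,o)$, we have $p\in W$, $q\in\Gamma$ and $o\in\{k,l,e\}$.

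On such terms, let $\psi$ fix variables and commute with original symbols, and put
$$
\psi(U_1(p,q))=f(\psi(q)),\qquad
\psi(U_2(p,q,o))=\begin{cases}\langle q,o\rangle&\text{if }p\to^*t(o),\\ \langle q,e\rangle&\text{otherwise.}\end{cases}
$$
Then $\psi$ maps instances of unconditional original rules to instances of the same rules. Introduction and elimination steps leave the image unchanged. A step $U_1(t(o),q)\to U_2(s(q),q,o)$ is mapped to $f(q)\to\langle q,o'\rangle$ with $s(q)\to^*t(o')$, which is a step of the CTRS.

Now consider a step $U_2(p,q,o)\to U_2(p',q',o')$ in an argument. If the new image is $\langle q',e\rangle$, it is a reduct of the old image. Otherwise $o'=o$ and $p\to^*p'\to^*t(o)$, so the images are $\langle q,o\rangle\to^*\langle q',o\rangle$. By induction on contexts, $\psi$ maps every step to a derivation of the CTRS. This proves soundness.

Repetition may look like just one way of improving an unraveling. The next lemma shows that every unraveling simulates a rule by testing its conditions some finite number of times.

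**Lemma 6 (shape of a simulation).** *Let $\mathbb U$ be an unraveling, $\mathcal S=\mathbb U(\mathcal R)$, and $\alpha$ a conditional rule of $\mathcal R$. There are $m\ge0$, indices $e_1,\dots,e_m\in\{1,\dots,k\}$ and one-hole contexts $C_1,\dots,C_m$ with variables in $X$ such that*
$$
l\to^*_{\mathcal S}C_1[s_{e_1}],\qquad
C_j[t_{e_j}]\to^*_{\mathcal S}C_{j+1}[s_{e_{j+1}}]\quad(1\le j<m),\qquad
C_m[t_{e_m}]\to^*_{\mathcal S}r .
$$
*For $m=0$ this is to be read as $l\to_{\mathcal S}^*r$.*

*Proof.* Let $\gamma$ map the variables $x\in X$ to distinct constants $\hat x$ that occur neither in $\mathcal R$ nor in $\mathcal S$. Let $\mathcal T$ be the ground TRS $\{s_i\gamma\to t_i\gamma\mid 1\le i\le k\}$ over the signature extended by these constants. Then $l\gamma\to_{\mathcal R\cup\mathcal T}r\gamma$. By (U1) and (U2), there is a derivation $l\gamma\to^*_{\mathcal S\cup\mathcal T}r\gamma$, and all its terms are ground.

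Cut this derivation at its $\mathcal T$-steps and replace every $\hat x$ by $x$. The pieces remain $\mathcal S$-derivations, because the constants $\hat x$ do not occur in $\mathcal S$. The $j$-th $\mathcal T$-step supplies $C_j$ and $e_j$. ∎

**Theorem 7 (factorization).** *For every unraveling $\mathbb U$ and every DCTRS $\mathcal R$ there are $n\ge1$ and a homomorphism $\varphi$ such that $u\to_n^*v$ implies $\varphi(u)\to^*_{\mathbb U(\mathcal R)}\varphi(v)$. In particular, for original terms $u,v$,*
$$u\to^*_{\mathbb U^n(\mathcal R)}v\quad\Longrightarrow\quad u\to^*_{\mathbb U(\mathcal R)}v .$$

*Proof.* Apply Lemma 6 to each conditional rule, and choose $n$ larger than all the resulting numbers $m$. For a rule $\alpha$, map the symbols of round $1$ to $l$, and those of rounds $j>m+1$ to $r$. For $1\le j\le m$ put
$$
\varphi\big(U_{j+1,i}(z,\vec X)\big)=
\begin{cases}
C_j[s_{e_j}]&\text{if }i<e_j,\\
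C_j[z]&\text{if }i=e_j,\\
C_j[t_{e_j}]&\text{if }i>e_j.
\end{cases}
$$
This is well defined because all of $X$ is stored from round $2$ on.

The two sides of the introduction rule have the same image. So do the two sides of a rule that stays within one round. For a rule that ends a round, the images are equal or are connected by a derivation from Lemma 6. Finally, $\mathbb U(\mathcal R)$ contains the unconditional rules of $\mathcal R$ by (U2). Hence (H) applies. ∎

For each system in the next section, the TRS $\mathcal T$ of Lemma 6 is a single rule whose addition preserves normality or right-stability, respectively. The results of that section therefore also apply to unravelings that are defined only on the respective class.

## 4 Unsoundness of All Unravelings

By Theorem 7, it suffices to find spurious derivations that survive any number of rounds. They will be built from two terms whose common reducts are pairwise non-joinable in the CTRS, but are linked by a chain of joinable pairs in every $\mathbb U^n$. Let $\mathcal R_0$ be the normal 1-CTRS
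$$
\begin{gathered}
a\to d,\quad b\to d,\quad s(a)\to w,\quad s(b)\to w,\quad w\to s(d),\quad w\to t,\\
f(x)\to B\Leftarrow s(x)\to^*t .
\end{gathered}
$$

**Lemma 8 (zigzag).** *In $\mathcal R_0$, the only common reducts of $f(a)$ and $f(b)$ are the normal forms $f(d)$ and $B$. In $\mathbb U^n(\mathcal R_0)$, put $P_0=f(d)$, $P_j=U_j(w,d)$ and $Q_j=U_j(s(d),d)$. Then $P_n\to_n^*B$, and for $1\le j\le n$,*
$$f(a)\to_n^*P_j,\qquad f(b)\to_n^*P_j,\qquad P_{j-1}\to_n^*Q_j,\qquad P_j\to_nQ_j .$$

*Proof.* In $\mathcal R_0$ the term $s(d)$ is irreducible, and hence so is $f(d)$. The proper reducts of each of $f(a)$ and $f(b)$ are $f(d)$ and $B$.

In $\mathbb U^n(\mathcal R_0)$, the derivation $s(a)\to w\to t$ passes any round. So $f(a)\to_n^*U_j(s(a),a)\to_n^*P_j$, and likewise for $b$. The rule $w\to s(d)$ gives $P_j\to_nQ_j$. The step $P_0\to_nQ_1$ is an introduction step. For $j\ge1$ we have $P_j\to_nU_j(t,d)$, which rewrites to $Q_{j+1}$ if $j<n$ and to $B$ if $j=n$. ∎

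Two unconditional rules suffice to follow a zigzag of any length. Let $\mathcal R_1$ be $\mathcal R_0$ together with
$$g(x,y,y)\to h(x,y,y),\qquad h(x,x,y)\to g(y,f(a),f(b)).$$

**Theorem 9 (a spurious derivation common to all unravelings).** *The terms $u=g(f(d),f(a),f(b))$ and $v=g(B,f(d),B)$ are not joinable in the normal 1-CTRS $\mathcal R_1$, and $v$ is a normal form. Nevertheless, $u\to^*_{\mathbb U(\mathcal R_1)}v$ for every unraveling $\mathbb U$.*

*Proof.* Consider the nine terms $g(f(d),p,q)$, where $p$ is a reduct of $f(a)$ and $q$ a reduct of $f(b)$. By Lemma 8, root steps lead from them only to $h(f(d),f(d),f(d))$ and $h(f(d),B,B)$. The first of these rewrites only to $u$, and the second is irreducible. So these eleven terms are all the reducts of $u$. The term $v$ is irreducible and is not among them.

In $\mathbb U^n(\mathcal R_1)$, Lemma 8 gives, for $1\le j\le n$,
$$
\begin{aligned}
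g(P_{j-1},f(a),f(b))&\to_n^*g(P_{j-1},P_j,P_j)\to_n h(P_{j-1},P_j,P_j)\\
&\to_n^*h(Q_j,Q_j,P_j)\to_n g(P_j,f(a),f(b)).
\end{aligned}\tag{1}
$$
Hence $u\to_n^*g(P_n,f(a),f(b))\to_n^*v$ for every $n$. Now apply Theorem 7. ∎

**Remark 10 (Marchiori's original definition).** In [6], (U1) is replaced by the weaker requirement ${\downarrow_{\mathcal R}}\subseteq{\downarrow_{\mathbb U(\mathcal R)}}$. Under that definition, $u$ and $v$ are still joinable in every $\mathbb U(\mathcal R_1)$. Indeed, $f(\hat x)$ and $B$ have a common reduct $B'$ in $\mathbb U(\mathcal R_1)\cup\{s(\hat x)\to t\}$. No reduct of $B$ contains $\hat x$, so $B\to^*_{\mathbb U(\mathcal R_1)}B'$. The arguments of Lemma 6 and Theorem 7 apply with the ground term $B'$ as right-hand side of the conditional rule. With (1), they give $u\to^*_{\mathbb U(\mathcal R_1)}g(B',f(d),B')$, and this term is also a reduct of $v$.

The system $\mathcal R_1$ does not terminate. This can be repaired by a counter. Let $\mathcal R_2$ be $\mathcal R_0$ together with
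$$
\begin{aligned}
g(S(z),z',x,y,y)&\to h(z,z',x,y,y),\\
h(z,z',x,x,y)&\to g(z,z',y,f(a),f(b)),\\
g(0,z',B,B,B)&\to g(z',z',f(d),f(a),f(b)).
\end{aligned}
$$

**Theorem 11 (loss of termination).** *The normal 1-CTRS $\mathcal R_2$ is quasi-decreasing, but $\mathbb U(\mathcal R_2)$ has a cycle through an original term for every unraveling $\mathbb U$.*

*Proof.* Take $n$ from Theorem 7 and let $\bar n=S^n(0)$. As in (1),
$$g(\bar n,\bar n,f(d),f(a),f(b))\to_n^*g(0,\bar n,B,B,B).$$
By Theorem 7 the same holds in $\mathbb U(\mathcal R_2)$. The third rule closes the cycle.

Call a term *well-founded* if no infinite $\succ$-chain starts from it. Suppose that the arguments of a term are well-founded. Then an infinite chain from that term must, after finitely many rewrite steps in the arguments, take a root rewrite step or a condition step. This shows successively that the following terms are well-founded:

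- the variables and $d,t,B,0,a,b,s(d),w$;
- the terms $S(p)$ and $s(p)$ with $p$ well-founded;
- the terms $f(p)$ with $p$ well-founded.

It remains to treat terms with root $g$ or $h$ and well-founded arguments. Rewriting preserves this form, so an infinite chain would be a derivation with infinitely many root steps. After a root step with the third rule, the last three arguments behave as in the reducts of $u$ in Theorem 9. In particular, the third argument remains $f(d)$, so the third rule is applied at the root at most once. The root steps therefore eventually alternate between the first two rules. Each use of the first rule strictly decreases the first argument with respect to $\succ$, and all other steps preserve or decrease it. This is impossible. ∎

Both systems so far are non-confluent. Within normal 1-CTRSs this is unavoidable, since the simultaneous unraveling is sound for the confluent ones [3]. With an extra variable, the construction can be made confluent. Let $\mathcal R_3$ be the following system, which has the same conditional rule as Example 5:
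$$
\begin{gathered}
a\to d,\quad b\to d,\quad s(a)\to w,\quad s(b)\to w,\quad w\to s(d),\quad w\to t(o),\\
s(d)\to t(o_i),\quad o\to o_i,\quad o_i\to e\qquad(i=1,2),\\
f(x)\to\langle x,y\rangle\Leftarrow s(x)\to^*t(y),\\
g(S(z),x,y,y)\to h(z,x,y,y),\qquad h(S(z),x,x,y)\to c\big(x,x,g(z,y,f(a),f(b))\big).
\end{gathered}
$$

**Lemma 12 (confluence and termination).** *$\mathcal R_3$ is right-stable, and $\mathbb U_{seq}(\mathcal R_3)$ is confluent and terminating.*

*Proof.* The term $t(y)$ is a linear constructor term with a fresh variable. Termination follows from the lexicographic path order for the quasi-precedence
$$g\sim h>f>U_1>a>b>w>s>o>o_1>o_2>\text{all other symbols}.$$
Up to symmetry, the critical pairs are $(s(d),w)$, $(s(d),t(o))$, $(t(o_1),t(o_2))$ and $(o_1,o_2)$. The first three join at $t(e)$, and the last joins at $e$. ∎

By the theorem of Gmeiner quoted in Section 1.1 [2, Theorem 22], $\mathcal R_3$ itself is confluent. Define original terms
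$$
\begin{gathered}
u_n=g(S^{2n}(0),f(d),f(a),f(b)),\\
v_0=g(0,\langle d,o\rangle,f(a),f(b)),\qquad v_{n+1}=c(\langle d,o_1\rangle,\langle d,o_2\rangle,v_n).
\end{gathered}
$$
These terms detect the number of rounds exactly.

**Lemma 13 (counting rounds).** *For $m,n\ge1$, we have $u_n\to^*_{\mathbb U^m(\mathcal R_3)}v_n$ if and only if $m\le n$.*

*Proof.* Call a term *undecided* if it reduces in $\mathbb U^m(\mathcal R_3)$ to both $\langle d,o_1\rangle$ and $\langle d,o_2\rangle$.

For the "if" part, Lemma 4 allows us to assume $m=n$. Put $P_0=f(d)$, $P_j=U_j(w,d,o)$ and $Q_j=U_j(s(d),d,o)$, omitting the third argument for $j=1$. The four displayed derivations of Lemma 8 exist again, with $w\to t(o)$ in place of $w\to t$. Also $P_n\to_n^*\langle d,o\rangle$. Each $Q_j$ is undecided: rewrite the stored $o$, if present, to $o_i$, and use $s(d)\to t(o_i)$ in all remaining rounds. As in (1),
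$$g(S(S(z)),P_{j-1},f(a),f(b))\to_n^*c\big(Q_j,Q_j,g(z,P_j,f(a),f(b))\big).$$
Using this for $j=1,\dots,n$ gives $u_n\to_n^*v_n$.

Conversely, let $u_n\to_m^*v_n$. For a numeral $\nu$, a derivation from $g(S(S(\nu)),p,f(a),f(b))$ to a term with root $c$ has exactly two root steps. The first requires a common reduct $p'$ of $f(a)$ and $f(b)$. The second yields $c(q,q,g(\nu,p'',f(a),f(b)))$, where $q$ is a common reduct of $p$ and $p'$, and $p'\to_m^*p''$. Since $c$ is a constructor, the rest of the derivation takes place separately in its three arguments.

Apply this observation $n$ times. It gives common reducts $p_0=f(d),p_1,\dots,p_n$ of $f(a)$ and $f(b)$, and undecided terms $q_1,\dots,q_n$, such that
$$p_{j-1}\to_m^*q_j,\qquad p_j\to_m^*q_j\qquad(1\le j\le n).$$
Moreover, $p_n$ reduces to $q_{n+1}=\langle d,o\rangle$, which is also undecided.

Give a term with root $f$, $U_j$ or $\langle\cdot,\cdot\rangle$ the *level* $\lambda=0$, $j$ or $m+1$, respectively. Rewriting never lowers the level, and one step raises it by at most one. In each $p_j$, the binding of $x$ is a common reduct of $a$ and $b$, so it is $d$.

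Suppose that $p_{j-1}\to_m^*q_j$ raises the level by at least two. Then this derivation contains an entire round at the root, and that round starts with the first argument $s(d)$. The round binds $y$ to $o_1$, $o_2$ or $e$, and afterwards this binding can only be rewritten. Hence $q_j$ is not undecided, a contradiction.

Therefore $\lambda(q_j)\le\lambda(p_{j-1})+1$ for $1\le j\le n+1$. Since $\lambda(p_0)=0$ and $\lambda(p_j)\le\lambda(q_j)$, we obtain $m+1=\lambda(q_{n+1})\le n+1$. ∎

**Theorem 14 (no sound and no best unraveling).** *The right-stable DCTRS $\mathcal R_3$, whose sequential unraveling is confluent and terminating, has the following properties.*

1. *On original terms, ${\to_1^*}\supsetneq{\to_2^*}\supsetneq{\to_3^*}\supsetneq\cdots$.*
2. *For every unraveling $\mathbb U$ there is an $n$ with ${\to_n^*}\subsetneq{\to^*_{\mathbb U(\mathcal R_3)}}$ on original terms.*
3. *No unraveling is sound for $\mathcal R_3$.*

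*Proof.* The inclusions in the first claim hold by Lemma 4 and are strict by Lemma 13. The second claim follows from the first and Theorem 7. The third follows from the second, since ${\to^*_{\mathcal R_3}}\subseteq{\to_n^*}$. ∎

## 5 Soundness in the Limit

In Theorem 9, one start term defeats all unravelings. In Theorems 11 and 14, the start term grows with the number of rounds. This section shows that a fixed start term cannot defeat all unravelings of a quasi-decreasing system. The idea is that, if there are very many rounds, some window translates the given derivation into one that the CTRS can perform.

**Lemma 15 (finiteness).** *If $\mathcal R$ is quasi-decreasing, then $\{u'\mid u\succ u'\}$ is finite for every original term $u$.*

*Proof.* By induction along $\succ$, it suffices to show that only finitely many terms are reached from $u$ in one of the three kinds of steps. There are finitely many subterms. By the induction hypothesis for the arguments, there are finitely many results of rewrite steps below the root.

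Fix a rule, and consider the substitutions $\sigma$ with $u=l\sigma$ that satisfy its first $i$ conditions. We show by induction on $i$ that they have finitely many restrictions to $X_{i+1}$. For $i=0$ there is at most one. For $i\ge1$, the restriction to $X_i$ determines $s_i\sigma$. Since $u\succ s_i\sigma$, this term has finitely many reducts. One of them is $t_i\sigma$, which determines $\sigma$ on $\mathit{Var}(t_i)$. It follows that condition steps and root rewrite steps also have finitely many results. ∎

Consider a derivation $l\theta\to_J^+v$ that starts with the introduction rule of $\alpha$ at the root. Up to the elimination step, if there is one, its root steps apply the rules of Definition 2 for $\alpha$ in order. Round $j$ is *completed* if these steps include the rule with left-hand side $U_{j,k}(t_k,\vec X^J_{j,k})$. Let $\theta_j$ be the matching substitution of that step. It is defined on all of $X$.

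**Lemma 16 (extraction of rounds).** *In this situation the following hold.*

1. *If round $q\in J$ is not completed, then $v=U_{j,i}(v',\vec X^J_{j,i}\rho)$ with $j\le q$, and $x\theta\to_J^*x\rho$ for all $x\in X_1$.*
2. *If round $j$ is completed, then $x\theta\to_J^*x\theta_j$ for all $x\in X_1$.*
3. *If rounds $j<j'$ are completed, then $x\theta_j\to_J^*x\theta_{j'}$ for all $x\in X$, and $s_i\theta_j\to_J^*t_i\theta_{j'}$ for all $i$.*

*Proof.* Before the elimination, root steps pass stored bindings on unchanged, and other steps can only rewrite them. This proves everything except the last assertion. In round $j+1$, the first argument of $U_{j+1,i}$ starts as some $s_i\rho$ and is rewritten to some $t_i\rho'$. Here $x\theta_j\to_J^*x\rho$ and $x\rho'\to_J^*x\theta_{j'}$ for all $x\in X$. Hence
$$s_i\theta_j\to_J^*s_i\rho\to_J^*t_i\rho'\to_J^*t_i\theta_{j'}.\qquad∎$$

The last assertion falls short of satisfying a condition in two respects. Its two sides use different substitutions, and it is a derivation of the TRS. In the next proof, the pigeonhole principle removes the first obstacle and shrinking the window removes the second.

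**Lemma 17 (key lemma).** *Let $\mathcal R$ be a quasi-decreasing DCTRS. For every original term $u$ there is a function $N_u$ on the positive integers with the following property. If $|J|\ge N_u(m)$ and $u\to_J^*v$, then $J$ has a window $K$ with $|K|\ge m$ such that $\pi_K(v)$ is original and $u\to^*_{\mathcal R}\pi_K(v)$.*

*Proof.* We use induction on $u$ along $\succ$. A variable is irreducible, so assume that $u$ is not a variable.

*The bound.* By Lemma 15 and the induction hypothesis, we can define
$$N(m)=\max\big(\{2m\}\cup\{N_{u'}(m)\mid u\succ u'\}\big).$$
Let $A$ be the arity of the root of $u$. Let $V$ and $\kappa$ bound the number of variables and the number of conditions of a rule. Put
$$P=\big(1+|\{u'\mid u\succ u'\}|\big)^V,\qquad M=\kappa P+1,\qquad E=A+M(V+\kappa)+2 .$$
Define $N_u(m)=N^E(\max(m,M))$, where $N^E$ is the $E$-th iterate of $N$.

Let $|J|\ge N_u(m)$ and $u\to_J^*v$. We maintain a current window $K$, initially $J$, and write $\pi$ for $\pi_K$. The window is shrunk by two kinds of operation.

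- *Halving.* Split $K$ into a lower and an upper interval, each of size at least $\lfloor|K|/2\rfloor$, and keep one of them.
- *Settling a term $v'$ from $u'$.* Here $u'$ is original, $u\succ u'$ and $u'\to_K^*\pi(v')$. Apply the induction hypothesis to this derivation and pass to the resulting window. By Lemma 4(2), $\pi(v')$ is now original and $u'\to_{\mathcal R}^*\pi(v')$.

Either operation takes a window of size at least $N(m')$ to one of size at least $m'$. We will use at most $E$ operations, so all windows have size at least $\max(m,M)$. By Lemma 4(1), every $\to_J$-derivation can be projected to the current window. By Lemma 4(2), an image that has become original is unchanged by later operations.

*The first root step.* Let $u\to_J^*\tilde u$ be the longest initial part of the derivation without root steps. Settle each argument of $\tilde u$ from the corresponding argument of $u$. Then $\pi(\tilde u)$ is original and $u\to^*_{\mathcal R}\pi(\tilde u)$. If there is no root step, we are done.

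Otherwise $\tilde u=l\theta$, and the next step uses an unconditional rule of $\mathcal R$ or an introduction rule. In both cases $u\to^*_{\mathcal R}l\pi(\theta)$. Since $l$ is not a variable, $u\succ\pi(x\theta)$ for all $x\in\mathit{Var}(l)$.

If the step uses an unconditional rule $l\to r$, then $u\to^+_{\mathcal R}r\pi(\theta)\to_K^*\pi(v)$. Settling $v$ from $r\pi(\theta)$ finishes the proof.

So suppose that it uses the introduction rule of a conditional rule $\alpha$. Split $K$ into its lower half $K^-$ and its upper half $K^+$, and let $q=\max K^-$.

*Case 1: round $q$ is not completed.* Keep $K^+$. With $\rho$ as in Lemma 16(1), we have $\pi(v)=l\pi(\rho)$ for this window and all smaller ones. For each $x\in X_1$, settle $x\rho$ from $\pi(x\theta)$. Then $\pi(v)$ is original and
$$u\to_{\mathcal R}^*l\pi(\theta)\to^*_{\mathcal R}l\pi(\rho)=\pi(v).$$

*Case 2: round $q$ is completed.* Keep $K^-$, and fix a set $H$ of $M$ rounds in $K^-$. All of them are completed. The set $H$ stays fixed when the window shrinks further. For $0\le i\le k$, call $j\in H$ *$i$-good* if

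- $\pi(x\theta_j)$ is original for all $x\in X_{i+1}$,
- $u\to^*_{\mathcal R}l\pi(\theta_j)$, and
- $s_h\pi(\theta_j)\to^*_{\mathcal R}t_h\pi(\theta_j)$ for all $h\le i$.

This property persists when the window shrinks. We arrange, successively for $i=0,\dots,k$, that at least $M-iP$ rounds are $i$-good.

For $i=0$, use Lemma 16(2) to settle $x\theta_j$ from $\pi(x\theta)$ for all $j\in H$ and $x\in X_1$. Then all rounds in $H$ are $0$-good.

Now let $i<k$, and let $G$ be a set of at least $M-iP$ rounds that are $i$-good. For $j\in G$ and $x\in X_{i+1}$ we have $u\succ\pi(x\theta_j)$. Indeed, this term is a proper subterm of $l\pi(\theta_j)$, or a subterm of a reduct of some $s_h\pi(\theta_j)$ with $h\le i$. So the substitutions $\pi(\theta_j)$ with $j\in G$ have at most $P$ different restrictions to $X_{i+1}$.

Hence, for all but at most $P$ rounds $j'\in G$, there is an earlier round $j\in G$ with the same restriction. Since $\mathit{Var}(s_{i+1})\subseteq X_{i+1}$, Lemma 16(3) gives
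$$s_{i+1}\pi(\theta_{j'})=s_{i+1}\pi(\theta_j)\to_K^*\pi(t_{i+1}\theta_{j'}).$$
The term on the left is original. As $j'$ is $i$-good, it is reached from $l\pi(\theta_{j'})$ by a condition step, so it is smaller than $u$. Settle $t_{i+1}\theta_{j'}$ from it. This makes $j'$ an $(i+1)$-good round. Doing so for each such $j'$ gives at least $M-(i+1)P$ rounds that are $(i+1)$-good.

Since $M>kP$, some round $j\le q$ is finally $k$-good. Thus
$$u\to^*_{\mathcal R}l\pi(\theta_j)\to_{\mathcal R}r\pi(\theta_j).$$
As $q<\max J$, the step that completes round $q$ produces the term $U_{q+1,1}(s_1,\vec X)\theta_q$. The current window lies below $q+1$, so the image of this term is $r\pi(\theta_q)$. By Lemmas 16(3) and 4(1),
$$r\pi(\theta_j)\to_K^*r\pi(\theta_q)\to_K^*\pi(v).$$
Settling $v$ from $r\pi(\theta_j)$ finishes this case.

Case 2 uses at most $A+1+MV+Mk+1\le E$ operations, and the other cases use no more. ∎

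**Theorem 18 (soundness in the limit).** *Let $\mathcal R$ be a finite quasi-decreasing DCTRS.*

1. *For every original term $u$ there is an $n_0$ such that, for all $n\ge n_0$ and all original terms $v$,*
$$u\to^*_{\mathbb U^n(\mathcal R)}v\quad\Longleftrightarrow\quad u\to^*_{\mathcal R}v .$$
2. *For original terms $u,v$, we have $u\to^*_{\mathcal R}v$ if and only if $u\to^*_{\mathbb U(\mathcal R)}v$ for every unraveling $\mathbb U$. The same holds with $\downarrow$ in place of $\to^*$.*

*Proof.* Derivations of $\mathcal R$ exist in every unraveling by (U1). Conversely, let $n\ge n_0=N_u(1)$ and $u\to_n^*v$ with $v$ original. Lemma 17 gives a window $K$ with $u\to_{\mathcal R}^*\pi_K(v)=v$. This proves both claims about reachability.

For joinability, take $n=N_u(N_v(1))$, and let $v'$ be a common reduct of $u$ and $v$ in $\mathbb U^n(\mathcal R)$. By Lemma 17, there is a window $K$ of size at least $N_v(1)$ such that $\pi_K(v')$ is original and $u\to^*_{\mathcal R}\pi_K(v')$. By Lemma 4, $v\to_K^*\pi_K(v')$. A second application of Lemma 17 gives $v\to^*_{\mathcal R}\pi_K(v')$. ∎

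The number $n_0$ cannot be chosen independently of $u$. The system $\mathcal R_3$ is a counterexample, and it is quasi-decreasing because termination of $\mathbb U_{seq}(\mathcal R)$ implies that $\mathcal R$ is quasi-decreasing [10]. Quasi-decreasingness cannot be dropped either. By Theorem 9, it is not even enough that $u$ has finitely many reducts.

## 6 Conclusion

### 6.1 Summary

For a finite DCTRS, whatever spurious derivations an unraveling avoids can also be avoided by repeating the conditions in the sequential unraveling (Theorem 7). Two rounds suffice for the system of Example 5. In general no number of rounds suffices, even if the sequential unraveling is confluent and terminating (Theorem 14). The confluence theorem of [2] thus covers a system for which no sound unraveling exists.

If the DCTRS is operationally terminating, each individual spurious derivation is avoidable (Theorem 18). Without this assumption, a spurious derivation can be forced by the definition of an unraveling alone (Theorem 9).

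### 6.2 Related Work and Perspectives

Unsoundness of specific unravelings was shown by Marchiori [6] and by Gmeiner, Gramlich and Schernhammer [3, 4]. The examples of Section 4 borrow from them the use of non-linear rules to identify reducts of $f(a)$ and $f(b)$. Nakayama, Nishida and Sakai [8] remark that no unraveling is sound for all CTRSs, but the counterexamples they cite concern specific unravelings. Example 5 shows that such counterexamples need not carry over. I know of no earlier proof for the whole class of Definition 1.

The closest comparison result is that of [9], where $\mathbb U_{seq}$ is best among several concrete transformations, including that of Şerbănuţă and Roşu [12]. Theorem 7 extends the comparison to all unravelings, and Theorem 14 shows that there is then no best one.

The closest impossibility results are Marchiori's gap theorems [7], which separate normal CTRSs from TRSs with respect to termination, confluence and other properties. Theorem 11 is a result of this kind, and no novelty is claimed for the mere fact that termination can be lost. It is included because it has one fixed, operationally terminating witness. By contrast, context-sensitive unraveling characterizes operational termination by termination on original terms [11].

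The window maps combine the backward and forward translations used in [3]. Lemma 16 is a simple form of the extraction lemma of [4]. Replacing variables by fresh constants, as in Lemma 6, is a standard device from logic.

The negative results rely on (U2) and on unrestricted rewriting in the TRS. They say nothing about transformations that inspect or modify the unconditional rules, encode terms, or impose a strategy.

Two questions remain open here. The bound in Lemma 17 is obtained by nested iteration, whereas Lemma 13 only forces a number of rounds linear in the size of the start term. Also, Theorem 14 separates the reachability relations of all $\mathbb U^n$, but the classes of systems for which they are sound have been separated only for one and two rounds.
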